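\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\lambda}

\title{On the failure of operator-norm cross validation\\ for the banding estimator of large covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the banding estimator when its bandwidth is chosen by $V$-fold cross validation in the operator norm, and the dimension $p$ grows faster than the sample size $n$, at most polynomially. We prove that this estimator is never uniformly consistent over approximately banded covariance matrices. For stationary matrices we find the limit law of the selected bandwidth. If the matrix is exactly banded, the bandwidth divided by $(V-1)p/n$ converges to the product of independent uniform and $\chi^2_1$ variables. If the entries decay like $|i-j|^{-\alpha-1}$, the estimator attains the rate of the best bandwidth exactly when $p\asymp n^{(2\alpha+2)/(2\alpha+1)}$. In both cases it is consistent exactly when $p=o(n^2)$.
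\end{abstract}

\section{Introduction}

When the dimension $p$ exceeds the sample size $n$, a covariance matrix can be estimated in the operator norm only if it has some structure. For ordered variables the usual assumption is that the entries decay away from the diagonal, and the usual estimators are obtained by banding \cite{BL}, tapering \cite{CZZ} or block thresholding \cite{CY}. Xiao and Bunea \cite{XB} proved that banding, with a bandwidth of order $n^{1/(2\alpha+1)}$, attains the minimax squared error $n^{-2\alpha/(2\alpha+1)}+n^{-1}\log p$ of \cite{CZZ} over the class
\[
\mathcal C_\alpha=\Big\{\Sigma:\ \max_j\sum_{|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}\ \text{for all }k\ge1,\quad M_0^{-1}I\preceq\Sigma\preceq M_0I\Big\}.
\]
Here $\alpha>0$, $M_1>0$ and $M_0>1$.

The simulations in \cite{XB} contain an unexplained finding. Six estimators are compared in the operator norm, and the worst overall is the one tuned by cross validation in that same norm. With $n=250$ and $\alpha=0.5$, its mean squared error is $6.08$, $12.59$ and $31.88$ for $p=250$, $500$ and $1000$. The estimators tuned by Stein's unbiased risk estimate (Sure) stay below $1.4$. This raises the question answered here: Which bandwidth does operator-norm cross validation select, and is the resulting estimator even consistent?

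Let $X_1,\dots,X_n$ be i.i.d.\ $\mathcal N(0,\Sigma)$ and $\hat\Sigma=n^{-1}\sum_tX_tX_t^T$. For a matrix $A$ write $B_K(A)=(a_{ij}1_{|i-j|\le K-1})$. Split the sample into $V\ge2$ folds of size $m=n/V$. Let $S_a$ be the average of $X_tX_t^T$ over fold $a$, and $T_a$ the average over the other $N=n-m$ observations. The cross-validated banding estimator is
\[
\hat P_{cv}=B_{\hat K}(\hat\Sigma),\qquad \hat K\in\arg\min_{1\le K\le p}\CV(K),\qquad \CV(K)=\sum_{a=1}^V\|B_K(T_a)-S_a\|_{op}^2 .
\]
Throughout the paper we assume that
\begin{equation}\label{regime}
V\text{ is fixed},\qquad n\to\infty,\qquad p/n\to\infty,\qquad \log p=O(\log n).
\end{equation}

Under the Frobenius norm, tuning is well understood, both for cross validation \cite{BLt,Boileau} and for Sure \cite{LZ,YZ}. Under the operator norm, Huang, Ing and Tsay \cite{HIT} recently obtained the minimax rate with a selector that compares banded matrices with one another. They point out that it is unclear whether comparison with a noisy surrogate of $\Sigma$ preserves the trade-off between bias and variance. For the criterion $\CV$, the evidence that we know of is numerical. Besides \cite{XB}, it includes the study of Fang, Wang and Feng \cite{FWF}, who recommend this criterion with a large validation set.

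We prove three results. First, $\hat P_{cv}$ is not uniformly consistent over $\mathcal C_\alpha$ along any sequence satisfying \eqref{regime}, and pentadiagonal matrices are enough to show it. Second, for stationary $\Sigma$ the rescaled $\hat K$ converges to the minimizer of a Brownian motion with an explicit drift. Third, this limit gives the exact order of the error in the model simulated in \cite{XB}. Random walk and Brownian limits are known for other selection criteria \cite{Maillard,Woodroofe}. Those criteria are sums, whereas $\CV(K)$ is made of extreme eigenvalues.

Section~\ref{sec:incons} gives the inconsistency theorem and the expansion of $\CV(K)$ behind it. Section~\ref{sec:law} gives the limit law and the rate. The expansion is proved in Section~\ref{sec:proof}, using results collected in the appendices.

\section{The cross-validated estimator is not uniformly consistent}\label{sec:incons}

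From now on $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|$ the Euclidean norm. We write $\lesssim$ for an inequality up to a constant, and $\asymp$ when it holds in both directions. The notation $Y\asymp_Pr$ means that $Y/r$ and $r/Y$ are bounded in probability. We say that $Y_K=o_P(e_K)$ uniformly if $\max_K|Y_K|/e_K\to0$ in probability, and similarly for $O_P$. Finally, $\eps=\sqrt{m/p}$, so that $\eps\to0$.

\begin{theorem}\label{thm1}
Under \eqref{regime},
\[
\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal C_\alpha}\E\|\hat P_{cv}-\Sigma\|^2>0 .
\]
If $p\gtrsim n^2$, this holds already at $\Sigma=I$. If $p=o(n^2)$, there are pentadiagonal matrices $\Sigma=\Sigma^{(n)}\in\mathcal C_\alpha$ and a constant $c>0$ with $\PP(\|\hat P_{cv}-\Sigma\|\ge c)\to1$.
\end{theorem}

\begin{rem}
For all these matrices, the fixed bandwidth $K=3$ has squared error $O_P(n^{-1}\log p)$.
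\end{rem}

We first describe the mechanism. Write
\[
B_K(T_a)-\Sigma=E_{a,K}-D_K,\qquad E_{a,K}=B_K(T_a-\Sigma),\qquad D_K=\Sigma-B_K(\Sigma).
\]
The matrix $S_a$ has norm of order $p/m$, which is far larger than this estimation error when $K=o(p)$. The criterion therefore examines the error only along the top eigenvector of $S_a-\Sigma$. That vector behaves like a single draw $u$ from $\mathcal N(0,\Phi)$, where $\Phi$ is close to $\Sigma$ but not equal to it. To first order the criterion sees $u^TD_Ku-u^TE_{a,K}u$, in which the training noise has mean zero. The noise is penalized only at second order. To state this precisely, put
\[
\beta_K=\|D_K\|_F^2,\qquad \gamma_K=\frac{m}{\tr\Sigma}\,\E\tr(\Sigma E_{1,K}^2).
\]

\begin{prop}\label{prop_exp}
Let $\Sigma=\Sigma^{(n)}\in\mathcal C_\alpha$ and fix $\delta\in(0,1/4]$. There are a deterministic matrix $\Phi$ and random variables $\CV_0,\Xi_1,\dots,\Xi_p$ with the following properties. Set
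\[
R(K)=\frac m{2V}\{\CV(K)-\CV_0\},\quad \tilde\beta_K=\tr(\Phi D_K),\quad e_K=K+\frac pn+\beta_K+|\tilde\beta_K|+n^\delta\beta_K^{1/2}.
\]
\begin{enumerate}[(i)]
\item $\Phi=\Sigma Q^2(I+\kappa\Sigma Q+\tau\Sigma^2Q^2)^{-1}$ with $Q=(I+\Sigma/\lb)^{-1}$. Here $-\kappa\asymp\eps$ and $\tau\asymp1/\lb\asymp\eps^2$, with constants depending only on $M_0$.
\item Uniformly in $K\le p$, $\gamma_K\asymp K$ and $\Xi_K=O_P\{K^{3/4}(p/n)^{1/4}+p/n\}$.
\item For a constant $c>0$, uniformly in $K\le p$,
\[
R(K)\ge\tilde\beta_K+c\gamma_K+\Xi_K-o_P(e_K).
\]
On any range $K\le J_n$ with $J_n=o(p)$, one may take $c=1$.
\item For every deterministic sequence $K=o(p)$,
\[
R(K)=\tilde\beta_K+\gamma_K+\Xi_K+o_P(e_K).
\]
\end{enumerate}
\end{prop}

\begin{rem}\label{rem_weight}
The Frobenius risk of $B_K(T_a)$ is $\beta_K+\E\|E_{a,K}\|_F^2$, while $\gamma_K\asymp(m/p)\E\|E_{a,K}\|_F^2$. So when $\tilde\beta_K\approx\beta_K$, cross validation minimizes a noisy Frobenius risk in which the bias has weight of order $p/m$. The modified Sure criterion of \cite{XB} also gives the bias extra weight, but that weight is of order $K$.
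\end{rem}

The proof of Proposition~\ref{prop_exp} is in Section~\ref{sec:proof}. Theorem~\ref{thm1} exploits the fact that $\tilde\beta_K$, unlike $\beta_K$, can be negative.

\begin{proof}[Proof of Theorem~\ref{thm1}]
By passing to subsequences, it suffices to treat the two cases in the statement. The case $p\gtrsim n^2$ is part of Theorem~\ref{thm3} below, whose proof does not use the present theorem.

Let $p=o(n^2)$. Let $I_{(l)}$ have ones where $|i-j|=l$, let $P$ have ones at $(1,3)$ and $(3,1)$, and let their other entries be zero. Take
\[
\Sigma=I+bI_{(1)}+bP-b'\eps I_{(2)},\qquad b'=c_1b^2/2,
\]
where $c_1>0$ is such that $-\kappa\ge c_1\eps$ in Proposition~\ref{prop_exp}. For a small fixed $b>0$ and large $n$, this matrix lies in $\mathcal C_\alpha$.

We have $D_2=bP-b'\eps I_{(2)}$, and $(\Sigma^2)_{i,i+2}=b^2+O(\eps)$ for $i>3$. Hence
\[
\tr(\Sigma D_2)=\beta_2\sim2b'^2m,\qquad \tr(\Sigma^2D_2)\sim-2b'b^2\eps p .
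\]
By (i), $\|\Phi-\Sigma+\kappa\Sigma^2\|\lesssim\eps^2$. This remainder contributes $O(\eps^2\sqrt{p\beta_2})=o(m)$ to $\tilde\beta_2$, so
\[
\tilde\beta_2\le2m\{b'^2-c_1b^2b'+o(1)\}=-2m\{b'^2+o(1)\}.
\]
Since $p/n=o(m)$, we have $e_2\lesssim m$, and (ii) and (iv) give $R(2)\le-b'^2m$ with probability tending to one.

For $K\ge3$ we have $D_K=0$, and (ii) and (iii) give $\min_{K\ge3}R(K)\ge-O_P(p/n)=-o_P(m)$. Thus $\PP(\hat K\le2)\to1$. On that event the error is at least $|\sigma_{13}|=b-o(1)$.
\end{proof}

\section{The selected bandwidth}\label{sec:law}

In this section $\Sigma$ is stationary. By this we mean that $\sigma_{ij}=\sigma_{|i-j|}$ for a fixed sequence whose spectral density is bounded away from zero, and that one of the following holds:
\begin{enumerate}
\item[(P)] $j^{\alpha+1}\sigma_j\to\rho>0$;
\item[(B)] $\sigma_j=0$ for all large $j$, in which case we put $\rho=0$.
\end{enumerate}
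Then $\Sigma\in\mathcal C_\alpha$ for suitable $M_0,M_1$. Case (P) contains the simulation model of \cite{XB}. Define
\[
s=\sum_{j\in\mathbb Z}\sigma_{|j|}^2,\qquad k_1=\frac{(V-1)p}{n},\qquad k_2=\Big\{\frac{(V-1)p\rho^2}{s}\Big\}^{1/(2\alpha+2)},\qquad k=k_1+k_2,
\]
and let $W$ be a standard Brownian motion.

\begin{theorem}\label{thm2}
If $k_2/k\to\theta\in[0,1]$, then $\hat K/k$ converges in distribution to the almost surely unique minimizer $\xi_\theta\in(0,\infty)$ of
\[
\mathcal R(t)=\frac{\theta^{2\alpha+2}}{(2\alpha+1)\,t^{2\alpha+1}}+t+\sqrt{1-\theta}\,W(t).
\]
In particular, $\hat K/k_2\to1$ in probability if $\theta=1$. If $\theta=0$, as is always the case under (B), then
\[
\frac{n\hat K}{(V-1)p}\ \Longrightarrow\ U\chi_1^2,
\]
where $U$ is uniform on $(0,1)$ and independent of $\chi^2_1$.
\end{theorem}

\begin{theorem}\label{thm3}
Under (P),
\[
\|\hat P_{cv}-\Sigma\|^2\ \asymp_P\ p^{-\alpha/(\alpha+1)}+\frac p{n^2}+\frac{p^2}{n^4}.
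\]
Under (P) or (B), $\|\hat P_{cv}-\Sigma\|\to0$ in probability if and only if $p=o(n^2)$.
\end{theorem}

\begin{rem}
Let $p_*=n^{(2\alpha+2)/(2\alpha+1)}$. Under (P), the rate $n^{-2\alpha/(2\alpha+1)}$ is attained if and only if $p\asymp p_*$. This is when the weight $p/m$ of Remark~\ref{rem_weight} has the order of the optimal bandwidth. For $p\ll p_*$ the selected bandwidth is too small and, to first order, does not depend on $n$. For $p\gg p_*$ it is too large and its limit law does not depend on $\Sigma$.
\end{rem}

\begin{rem}
For $p_*\ll p\lesssim n^2$, the squared error is of order $p/n^2$ and the bandwidth does not concentrate. Ten folds then give a bandwidth nine times as large, in distribution, as two folds. This agrees qualitatively with \cite{XB,FWF}. Those experiments have $p/n\le4$, and we do not claim that the limits reproduce their numerical values.
\end{rem}

Both theorems use one more proposition, also proved in Section~\ref{sec:proof}. We set $\Xi_0=0$.

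\begin{prop}\label{prop_bm}
Let $\Sigma$ be stationary. If $K\to\infty$ and $K=o(p)$, then $\gamma_K\sim2sK/(V-1)$. Moreover, in the topology of uniform convergence on compact subsets of $[0,\infty)$,
\[
\frac{V-1}{2s\sqrt{kk_1}}\ \Xi_{\lfloor kt\rfloor}\ \Longrightarrow\ W(t).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We first replace $\tilde\beta_K$ by $\beta_K$. Jaffard's norm $\|A\|_*=\max_{i,j}(1+|i-j|)^{\alpha+1}|a_{ij}|$ satisfies $\|AA'\|_*\le c_\alpha\|A\|_*\|A'\|_*$ \cite{Jaffard}, and $\|\Sigma\|_*$ is bounded. By Proposition~\ref{prop_exp}(i), $\Phi=\varphi_n(\Sigma)$ for a rational function such that $\varphi_n(z)-z\to0$ uniformly on every fixed disc. Cauchy's estimates for its Taylor coefficients give $\|\Phi-\Sigma\|_*\to0$. Therefore
\[
|\tilde\beta_K-\beta_K|\le o(p)\sum_{j\ge K}j^{-\alpha-1}|\sigma_j| .
\]
Under (P), $\beta_K\asymp pK^{-2\alpha-1}$ for $K\le p/4$. Under (B), either $D_K=0$ or $\beta_K\asymp p$. In both cases, with $\delta=1/(4\alpha+4)$, we obtain uniformly in $K$
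\[
\tilde\beta_K=\beta_K+o(\beta_K+1),\qquad e_K\lesssim K+k+\beta_K .
\]

Put $c_n=(V-1)/(2sk)$ and $\mathcal R_n(t)=c_n(\beta_K+\gamma_K+\Xi_K)$ with $K=\lfloor kt\rfloor$. We have $\beta_K=2\sum_{j=K}^{p-1}(p-j)\sigma_j^2$, $k\to\infty$ and $k=o(p)$. So Proposition~\ref{prop_bm} gives $\mathcal R_n\Rightarrow\mathcal R$ on compact subsets of $(0,\infty)$. By Proposition~\ref{prop_exp}, $c_nR(\lfloor kt\rfloor)\ge\mathcal R_n(t)-o_P(1)$ uniformly on such sets, and equality holds for each fixed $t$. For a compact $F$ and a finite $F'$ in $(0,\infty)$, it follows that
\[
\limsup\PP(\hat K/k\in F)\le\PP\Big(\min_F\mathcal R\le\min_{F'}\mathcal R\Big).
\]
As $F'$ increases to a dense set, the right side tends to $\PP(\xi_\theta\in F)$. Here the minimizer exists because $\mathcal R(t)\to\infty$ as $t\to\infty$, while $\mathcal R(0+)=\infty$ if $\theta>0$ and $\mathcal R(0+)=0>\min\mathcal R$ if $\theta=0$. It equals $1$ if $\theta=1$. For $\theta<1$ it is unique, since a continuous Gaussian process whose increments have positive variance almost surely has at most one minimizer \cite[Lemma 2.6]{KP}.

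It remains to keep $\hat K/k$ away from $\infty$ and $0$. For $K\ge Mk$ with $M\ge1$, parts (ii) and (iii) of Proposition~\ref{prop_exp} give
\[
R(K)\ge K\{c-M^{-1/4}O_P(1)-o_P(1)\},
\]
where the $O_P(1)$ term does not depend on $M$. Since $R(\lfloor k\rfloor)=O_P(k)$, we get $\hat K=O_P(k)$. For $K\le\eta k$, part (iii) gives
\[
c_nR(K)\ge\tfrac12c_n\beta_{\lfloor\eta k\rfloor}+c_n\min_{K'\le\eta k}\Xi_{K'}-o_P(1).
\]
The right side converges jointly with $\mathcal R_n$, and its limit tends to $\mathcal R(0+)>\min\mathcal R$ as $\eta\to0$. Comparing with finite sets $F'$ as before, $\limsup_n\PP(\hat K\le\eta k)\to0$ as $\eta\to0$. This proves the convergence.

To identify $\xi_0$, we use Williams' decomposition \cite{Williams}. The minimum of $t+W(t)$ is $-x$, where $x$ is exponential with rate $2$. Given $x$, its location has the law of the time at which a Brownian motion with drift $-1$ first reaches $-x$. Hence, for $z\ge0$,
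\[
\E e^{-z\xi_0}=\int_0^\infty2e^{-2x}e^{-x(\sqrt{1+2z}-1)}dx=\frac2{1+\sqrt{1+2z}}=\int_0^1\frac{du}{\sqrt{1+2zu}}=\E e^{-zU\chi_1^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Theorem~\ref{thm2}, applied along subsequences, gives $\hat K\asymp_Pk$. We may thus fix $\eta>0$ and work on the event $\eta k\le\hat K\le k/\eta$. The bounds below hold there, outside an event of vanishing probability, with constants depending on $\eta$. By Lemma~\ref{lem_noise}(ii) and the definition of $\mathcal C_\alpha$,
\begin{equation}\label{upper}
\|B_{\hat K}(\hat\Sigma-\Sigma)\|\lesssim\sqrt{(k+\log p)/n}+k/n,\qquad\|D_{\hat K}\|\lesssim k^{-\alpha}.
\end{equation}

Let $J=\lfloor\eta k\rfloor$. The leading $J\times J$ block of $\hat P_{cv}$ is an unbanded sample covariance matrix. Its rank is at most $n$ and its trace is of order $J$, so $\|\hat P_{cv}-\Sigma\|\ge cJ/n-M_0$. Also, given the first coordinates of the observations, $(\hat\sigma_{1j}-\sigma_{1j})_{j=2}^J$ is Gaussian with covariance at least $\hat\sigma_{11}I/(nM_0)$. By Anderson's inequality its length is at least $c\sqrt{J/n}$. Together these give
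\begin{equation}\label{lower}
\|\hat P_{cv}-\Sigma\|\gtrsim\sqrt{k/n}+k/n .
\end{equation}
Since $k=o(n)$ exactly when $p=o(n^2)$, the consistency statement follows.

Under (P) we have $\log p\lesssim k$, and testing on the constant vector gives $\|D_{\hat K}\|\gtrsim k^{-\alpha}$. By the triangle inequality, \eqref{upper} and \eqref{lower}, also $\|D_{\hat K}\|\lesssim\|\hat P_{cv}-\Sigma\|$. The squared error is therefore of order $k^{-2\alpha}+k/n+k^2/n^2$. Finally, $k\asymp p^{1/(2\alpha+2)}$ for $p\le p_*$ and $k\asymp p/n$ for $p\ge p_*$.
\end{proof}

\section{Proof of Propositions~\ref{prop_exp} and \ref{prop_bm}}\label{sec:proof}

The main obstacle is that the top eigenvalue of $S_a$ is not separated from the other $m-1$ nonzero ones. We avoid eigenvalue gaps altogether by means of two results, proved in Appendix~\ref{app:B}.

Let $Z$ be a $p\times m$ standard Gaussian matrix. Let $G$ be a deterministic symmetric matrix with spectrum in a fixed compact subset of $(0,\infty)$. Let $\mu$ be the top eigenvalue of $Z^TGZ$, let $w$ be a corresponding unit eigenvector, and put
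\[
y=Zw,\qquad\mathcal F=\sigma(\mu,\ ZZ^T-yy^T).
\]

\begin{prop}\label{prop_vec}
We have $\E\mu-\tr G\asymp\sqrt{mp}$ and $\mathrm{Var}(\mu)\lesssim p$. There are numbers $\kappa,\tau$ with $-\kappa\asymp\eps$ and $\tau\asymp\eps^2$ such that $\Gamma=(I+\kappa G+\tau G^2)^{-1}$ satisfies
\begin{equation}\label{param}
\tr(G\Gamma)=\E\mu,\qquad\tau\tr(G^2\Gamma)=m .
\end{equation}
For deterministic symmetric $A$, put $\zeta(A)=y^TAy-\tr(\Gamma A)$.
\begin{enumerate}[(i)]
\item For each $\eta>0$ and large $n$ there is an event $\mathcal E\in\mathcal F$ with $\PP(\mathcal E)\ge1-\eta$ such that $\|\zeta(A)1_{\mathcal E}\|_{L^q}\le c_{\eta,q}\|A\|_F$ for every $A$ and each fixed $q\ge2$.
\item If $\|A\|_F\to\nu<\infty$, $\|A\|\to0$ and $\tr(GA)=o(\sqrt p)$, then $\E(e^{i\zeta(A)}\mid\mathcal F)\to e^{-\nu^2}$ in probability.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop_stab}
For symmetric $G'$ put $\omega(G')=\lambda_{\max}(Z^TG'Z)-y^TG'y\ge0$. If $G'$ is deterministic and $\|G'-G\|\to0$, then $\omega(G')=o_P(1+\|G'-G\|_F^2)$.
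\end{prop}

By conditioning and passing to subsequences, both results extend to random $A$ and $G'$ that are independent of $Z$ and satisfy the hypotheses in probability.

\begin{rem}
Proposition~\ref{prop_vec} is a statement of quantum unique ergodicity type. Related results for Wigner and sample covariance matrices are in \cite{BKYY,CES,ETH}, and $\Gamma$ is an analogue of the overlap formula of Ledoit and P\'ech\'e \cite{LP}. We need a conditional version, for $p/m\to\infty$ and without a loss of $n^\delta$, so we give a direct proof.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop_exp}]
We treat one fold and drop the index $a$. Write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/m$, with $Z$ independent of $T$.

\medskip\noindent\emph{Step 1: the test vector.}
For $\lambda\asymp p/m$, Proposition~\ref{prop_vec} gives $\E\lambda_{\max}\{Z^T\Sigma(I+\Sigma/\lambda)^{-1}Z\}\sim\tr\Sigma$. By continuity, there is $\lb\sim\tr\Sigma/m$ at which this expectation equals $m\lb$. Apply Proposition~\ref{prop_vec} to $G=\Sigma Q$, where $Q=(I+\Sigma/\lb)^{-1}$, and set
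\[
x=\Sigma^{1/2}y,\qquad u=Qx,\qquad\Phi=\Sigma Q^2\Gamma,\qquad Y(A)=u^TAu-\tr(\Phi A)=\zeta(\Sigma^{1/2}QAQ\Sigma^{1/2}).
\]
This gives (i). We have $S\succeq xx^T/m$ and $x^Tu=\mu=m\lb+O_P(\sqrt p)$. Both $|u|^2$ and $|x|^2$ equal $\{1+o_P(1)\}\tr\Sigma$. With the fold index restored, we define
\[
\Xi_K=-\frac1V\sum_{a=1}^VY_a(E_{a,K}).
\]

\medskip\noindent\emph{Step 2: uniform estimates.}
We use the maximal inequality \cite[Theorem 12.2]{Bill}. It states that if $\xi_0=0$ and $\E|\xi_j-\xi_i|^4\le(t_j-t_i)^2$ with $0=t_0\le\dots\le t_J$, then $\PP(\max_j|\xi_j|>z)\lesssim t_J^2/z^4$. By Proposition~\ref{prop_vec}(i) and Lemma~\ref{lem_noise}(i),
\begin{equation}\label{incr}
\E\{|Y(E_K)-Y(E_{K'})|^41_{\mathcal E}\}\lesssim(|K-K'|p/n)^2 .
\end{equation}
So the probability that $\mathcal E$ occurs and $\max_{K\le2^lp/n}|Y(E_K)|>z2^{3l/4}p/n$ is $O(2^{-l}z^{-4})$. Summing over $l\ge0$ gives, uniformly,
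\[
Y(E_K)=O_P\{K^{3/4}(p/n)^{1/4}+p/n\}=O_P(e_K).
\]
Together with Lemma~\ref{lem_noise}(iii), this proves (ii).

The same inequality, with $t_K$ proportional to $\|B_K(\Phi)\|_F^2/n$, gives $\max_K|\tr(\Phi E_K)|=O_P(\sqrt{p/n})$. Next let $A_1,\dots,A_p$ be symmetric matrices independent of $Z$. Proposition~\ref{prop_vec}(i) with large $q$, and a union bound, give $Y(A_K)=O_P(n^{\delta/2}\|A_K\|_F)$ uniformly. We apply this to $D_K$, $D_K^2$ and $E_K^2$. Here $\|D_K\|\le M_1$, and by Lemma~\ref{lem_noise}
\[
\|E_K^2\|_F\le\|E_K\|\|E_K\|_F=O_P(n^{-1/3}Kp/n).
\]
Using also $\|\Phi-\Sigma\|\to0$ and Lemma~\ref{lem_noise}(iii), we obtain uniformly in $K$
\begin{equation}\label{forms}
\begin{aligned}
u^TD_Ku&=\tilde\beta_K+o_P(e_K),&\qquad u^TE_Ku&=Y(E_K)+o_P(e_K),\\
|D_Ku|^2&=O_P(e_K),&m|E_Ku|^2/|u|^2&=\{1+o_P(1)\}\gamma_K .
\end{aligned}
\end{equation}
We also note that $\eps^{-2}\lesssim e_K\lesssim p$.

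\medskip\noindent\emph{Step 3: validation on the single vector $x$.}
Put
\[
A=B_K(T),\qquad H_0=xx^T/m-\Sigma,\qquad H=xx^T/m-A=H_0+D_K-E_K,\qquad\ell=\lambda_{\max}(H).
\]
Let $\bar u=u/|u|$, $P_\perp=I-\bar u\bar u^T$ and $\ell_0=\bar u^TH_0\bar u$. Since $\Sigma u=\lb(x-u)$,
\[
H_0u=\lb u+(\mu/m-\lb)x,\qquad|P_\perp x|\le|x-u|\lesssim\eps^2|u| .
\]
Hence $\ell_0=\lb+O_P(\sqrt p/m)$ and $|P_\perp H_0\bar u|=O_P(p^{-1/2})$.

Write $H$ in block form, with $H_{11}=\bar u^TH\bar u$, $r=P_\perp H\bar u$ and $H_\perp=P_\perp HP_\perp$. By \eqref{forms}, $|r+E_K\bar u|=O_P(\sqrt{e_K/p})$, and therefore, uniformly in $K$,
\[
(\tr\Sigma)(H_{11}-\ell_0)=\tilde\beta_K-Y(E_K)+o_P(e_K),\qquad m|r|^2=\gamma_K+o_P(e_K).
\]
The matrix $\ell I-H$ is positive semidefinite and singular. This gives
\[
\frac{|r|^2}{|\ell|+\|H_\perp\|}\le\ell-H_{11}\le\frac{|r|^2}{\ell-\|H_\perp\|},
\]
where the second inequality requires $\ell>\|H_\perp\|$. Moreover $|\ell-|x|^2/m|\le\|A\|$ and $\|H_\perp\|\le\|A\|+o_P(1)$. By Lemma~\ref{lem_noise}(ii), with probability tending to one, $\|A\|\lesssim\lb$ for all $K$, and $\|A\|=o(\lb)$ for $K\le J_n=o(p)$. Since $\tr\Sigma\sim m\lb$, we conclude that, uniformly,
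\begin{align}
(\tr\Sigma)(\ell-\ell_0)&\ge\tilde\beta_K+c\gamma_K-Y(E_K)-o_P(e_K)&&\text{for }K\le p,\label{one_low}\\
(\tr\Sigma)(\ell-\ell_0)&=\tilde\beta_K+\gamma_K-Y(E_K)+o_P(e_K)&&\text{for }K\le J_n.\label{one_eq}
\end{align}

\medskip\noindent\emph{Step 4: the rest of the fold is negligible.}
Let $L=\|S-A\|$. For every $K$ we have $L\ge\ell$, because $S\succeq xx^T/m$. We show that, for a deterministic sequence $K=o(p)$,
\begin{equation}\label{reduce}
L-\ell=o_P(e_K/p).
\end{equation}
Here $\|A\|=o_P(\ell)$. So, with probability tending to one, $L=\lambda_{\max}(S-A)$ and the inverses below exist. Put $G(t)=\Sigma^{1/2}(I+tA)^{-1}\Sigma^{1/2}$ and $\omega=\omega(G(1/\ell))$.

The eigenvalue equation for $\ell$ is $x^T(\ell I+A)^{-1}x=m$, that is, $y^TG(1/\ell)y=m\ell$. Thus $\lambda_{\max}\{Z^TG(1/\ell)Z\}=m\ell+\omega$, which implies $S\preceq(\ell+\omega/m)(I+A/\ell)$. Hence $L\le\ell+2\omega/m$, and it suffices to prove that $\omega=o_P(\eps^2e_K)$.

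By Step 3, $|\ell-\lb|\le h=M\sqrt{e_K/m}$ with probability close to one if $M$ is a large constant. Note that $h=o(\lb)$, and put $t_\pm=1/(\lb\pm h)$. The function $\omega(\cdot)$ is convex, and it is Lipschitz for the operator norm with constant $2\|Z\|^2=O_P(p)$. Between $t_+$ and $t_-$, the second derivative of $G(t)$ has norm $O(\|A\|^2)=o_P(\lb^2)$. Linear interpolation therefore gives
\[
\omega\le\max_\pm\omega(G(t_\pm))+o_P(ph^2/\lb^2)=\max_\pm\omega(G(t_\pm))+o_P(\eps^2e_K).
\]
The matrices $G(t_\pm)$ are independent of $Z$. They satisfy $\|G(t_\pm)-G\|=o_P(1)$ and
\[
\|G(t_\pm)-G\|_F^2\lesssim\|t_\pm A-\Sigma/\lb\|_F^2\lesssim\eps^4(\|E_K\|_F^2+\beta_K)+\eps^8ph^2=O_P(\eps^2e_K).
\]
Since $1\lesssim\eps^2e_K$, Proposition~\ref{prop_stab} gives $\omega(G(t_\pm))=o_P(\eps^2e_K)$. This proves \eqref{reduce}.

\medskip\noindent\emph{Step 5: summing over folds.}
With $\CV_0=\sum_a\ell_{0,a}^2$,
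\[
R(K)=\frac1V\sum_{a=1}^V\Big\{m\ell_{0,a}(L_a-\ell_{0,a})+\frac m2(L_a-\ell_{0,a})^2\Big\},\qquad m\ell_{0,a}=\{1+o_P(1)\}\tr\Sigma .
\]
Dropping the square and using $L_a\ge\ell_a$, \eqref{one_low} and \eqref{one_eq} proves (iii). For (iv), use \eqref{one_eq} and \eqref{reduce}. The square is then $O_P(me_K^2/p^2)=o_P(e_K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_bm}]
The formula for $\gamma_K$ follows from Lemma~\ref{lem_noise}(iv). Tightness follows from \eqref{incr} and Kolmogorov's criterion. For the finite-dimensional laws, fix finitely many $t_j>0$ and $c_j\in\mathbb R$, and put
\[
A_a=(kp/n)^{-1/2}\,\Sigma^{1/2}Q\Big(\sum_jc_jE_{a,\lfloor kt_j\rfloor}\Big)Q\Sigma^{1/2}.
\]
Then $(kp/n)^{-1/2}\sum_jc_j\Xi_{\lfloor kt_j\rfloor}=-V^{-1}\sum_a\zeta_a(A_a)$. By Lemma~\ref{lem_noise} and $\|Q-I\|\to0$, we have in probability
\[
\|A_a\|\to0,\qquad\tr(GA_a)\to0,\qquad\|A_a\|_F^2\to\nu^2=\frac{2Vs^2}{V-1}\sum_{i,j}c_ic_j(t_i\wedge t_j).
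\]

The terms $\zeta_a(A_a)$ are dependent, since each fold is used to train the others. Define $A_a^\circ$ like $A_a$, with $T_a$ replaced by $T_a-N^{-1}\sum_{b\ne a}x_bx_b^T$. This matrix is measurable with respect to $(\mathcal F_b)_{b\ne a}$. By Proposition~\ref{prop_vec}(i), the coordinates of $x_b$ have bounded fourth moments on $\mathcal E$, so $\|B_K(x_bx_b^T)\|_F^2=O_P(Kp)$. It follows that $\|A_a-A_a^\circ\|_F=O_P(n^{-1/2})$. Hence $\zeta_a(A_a)-\zeta_a(A_a^\circ)=o_P(1)$, and $A_a^\circ$ satisfies the hypotheses of Proposition~\ref{prop_vec}(ii).

Given $\mathcal F_1,\dots,\mathcal F_V$, the matrices $A_a^\circ$ are fixed and the $y_ay_a^T$ are independent. The conditional characteristic function of $\sum_a\zeta_a(A_a^\circ)$ thus factorizes, and this sum converges to $\mathcal N(0,2V\nu^2)$. So $(kp/n)^{-1/2}\Xi_{\lfloor kt\rfloor}$ converges to $2s(V-1)^{-1/2}W(t)$, which is the claim.
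\end{proof}

\appendix

\section{A lemma on the banded noise}

\begin{lem}\label{lem_noise}
Let $\Sigma\in\mathcal C_\alpha$, let $T$ be the average of $X_tX_t^T$ over $N\asymp n$ observations, and put $E_K=B_K(T-\Sigma)$, with $E_0=0$. Let $A,A'\in\{I,\Sigma\}$.
\begin{enumerate}[(i)]
\item For deterministic $F$, $\|\tr\{F(T-\Sigma)\}\|_{L^4}\lesssim\|F\|_F/\sqrt n$. Also $\E\|E_K-E_{K'}\|_F^4\lesssim(|K-K'|p/n)^2$.
\item With probability tending to one, $\|E_K\|\lesssim\sqrt{(K+\log p)/n}+K/n$ for all $K\le p$.
\item Uniformly in $1\le K,K'\le p$, $\E\|E_K\|_F^2\asymp Kp/n$ and
\[
\tr(AE_KA'E_{K'})=\E\tr(AE_KA'E_{K'})+o_P(\sqrt{KK'}\,p/n).
\]
\item If $\Sigma$ is stationary, $K\le K'=o(p)$ and $K\to\infty$, then $\E\tr(AE_KA'E_{K'})\sim2Kp\,s_As_{A'}/N$, where $s_I=\sigma_0$ and $s_\Sigma=s$.
\end{enumerate}
\end{lem}

\begin{proof}
Bernstein's inequality for Gaussian quadratic forms gives
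\[
\PP\big[|\tr\{F(T-\Sigma)\}|>c\|F\|_F(\sqrt{z/n}+z/n)\big]\le2e^{-z}.
\]
This proves the first part of (i). The second follows by applying Minkowski's inequality to the sum of squared entries.

For (ii) we use the block argument of \cite{XB}, keeping the term that matters when $K>n$. The matrix $E_K$ is block tridiagonal with blocks of size at most $K$, so its norm is at most three times the largest block norm. For unit vectors $v,v'$ we have $v^TE_Kv'=\tr\{B_K(v'v^T)(T-\Sigma)\}$, and $\|B_K(v'v^T)\|_F\le1$. Take $z$ to be a large multiple of $K+\log p$. A union bound over $9^{2K}$ pairs from $1/4$-nets, at most $3p$ blocks and $p$ bandwidths gives (ii).

The first claim in (iii) holds because each entry of $T$ has variance of order $1/n$. For the second, put $h_t=A^{1/2}B_K(X_tX_t^T-\Sigma)A'^{1/2}$, and define $h_t'$ in the same way with $K'$. The trace equals $N^{-2}\sum_{t,t'}\langle h_t,h'_{t'}\rangle$, in the Frobenius inner product. We have $\E\langle h_1,h_1'\rangle^2\lesssim KK'p^2$. Conditioning on $h_2'$ gives $\E\langle h_1,h_2'\rangle^2\lesssim\E\|h_2'\|_F^2\lesssim K'p$. The variance of the trace is therefore
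\[
O\{N^{-4}(NKK'p^2+N^2K'p)\}=O(KK'p^2/n^3).
\]
The trace is a polynomial of degree four in Gaussian variables. By hypercontractivity, each fixed $L^q$ norm of the centered trace is at most a constant times its standard deviation. A union bound over $p^2$ pairs finishes (iii).

For (iv), the expectation equals
\[
\frac1N\sum_{|i-j|<K,\ |i'-j'|<K'}A_{ii'}A'_{jj'}(\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'}).
\]
The second product contributes $O(p/N)$, because all absolute row sums are bounded. In the first, fix $i-i'$ and $j-j'$. The number of admissible pairs $(i,j)$ is then at most $2Kp$ and is asymptotic to $2Kp$. Dominated convergence gives the result.
\end{proof}

\section{Supplemental results for Section~\ref{sec:proof}}\label{app:B}

The two proofs below use Lemmas~\ref{lem_cond} and \ref{lem_proj}, which follow them. They rest on the classical fact that a Bingham distribution is a Gaussian distribution conditioned on its norm; see \cite{KW}.

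\begin{proof}[Proof of Proposition~\ref{prop_vec}]
Bernstein's inequality and a net in $\mathbb R^m$ give $\E\|Z^TGZ-(\tr G)I\|\lesssim\sqrt{mp}$. The gradient of $\mu$ with respect to $Z$ has squared norm $4|Gy|^2\lesssim\mu$, so Poincar\'e's inequality gives $\mathrm{Var}(\mu)\lesssim p$.

For the lower bound on $\E\mu$, write $Z=(z,Z_2)$, $e=Gz/|Gz|$ and $w_2=Z_2^Te/|Z_2^Te|$. Given $z$, the vector $Z_2w_2$ is the sum of $|Z_2^Te|\,e$ and an independent standard Gaussian vector in $e^\perp$. Its $G$-quadratic form therefore has mean $\tr G+(m-2)e^TGe\ge\tr G$. Testing $Z^TGZ$ on $(1,w_2^T)^T/\sqrt2$ gives
\[
\E\mu\ge\tr G+\E|Z_2^TGz|\ge\tr G+c\sqrt{mp}.
\]

Next let $g_l=p^{-1}\tr G^l$ and
\[
\Psi_G(\kappa,\tau)=p^{-1}\big(\tr(G\Gamma),\ \tau\tr(G^2\Gamma)\big).
\]
At the origin, $\Psi_G$ equals $(g_1,0)$, and its Jacobian has rows $(-g_2,-g_3)$ and $(0,g_2)$. Its second derivatives are bounded near the origin. By the inverse function theorem, $\Psi_G$ is bi-Lipschitz on a fixed neighbourhood of the origin, uniformly in $G$, and \eqref{param} has a solution there with $|\kappa|+|\tau|\lesssim\eps$. The second equation gives $\tau\asymp\eps^2$. The first gives $-g_2\kappa=\E\mu/p-g_1+O(\eps^2)\asymp\eps$.

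We now find the conditional law of $y$. Write $G^{1/2}Z=\sum_j\sqrt{\mu_j}\,v_jw_j^T$ for the singular value decomposition, so that $G^{1/2}y=\sqrt\mu\,v_1$. The density of $G^{1/2}Z$ is proportional to $\exp(-\frac12\sum_j\mu_jv_j^TG^{-1}v_j)$. Lebesgue measure is rotation invariant, so under it the frame $(v_j)$ is uniform given the singular values. The field $\mathcal F$ is generated by $\mu_1,\dots,\mu_m$ and $\pm v_2,\dots,\pm v_m$.

Given $\mathcal F$, and up to sign, $G^{1/2}y$ thus lies on the sphere of radius $\sqrt\mu$ in $\mathcal H=\{v_2,\dots,v_m\}^\perp$. Its density at $v$ is proportional to $\exp(-v^TG^{-1}v/2)$. On a sphere we may replace $G^{-1}$ by $F^{-1}=G^{-1}+\kappa I$. The conditional law is therefore $\mathcal N(0,C)$ conditioned to have squared norm $\mu$, where $C$ inverts the compression of $F^{-1}$ to $\mathcal H$. Explicitly,
\[
C=F^{1/2}(I-\Pi')F^{1/2},
\]
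where $\Pi'$ is the orthogonal projection onto $F^{1/2}\mathcal H^\perp$.

Let $\Pi$ project onto the column space of $(FG)^{1/2}Z$. Then $\Pi-\Pi'$ is a projection of rank one. Direct calculation and \eqref{param} give
\[
F(I+\tau FG)^{-1}=G\Gamma,\qquad\tr\{\tau FG(I+\tau FG)^{-1}\}=m .
\]
So Lemma~\ref{lem_proj} applies with $J=FG$. Writing $\tilde A=G^{-1/2}AG^{-1/2}$, it yields
\begin{equation}\label{mean}
\|\tr(C\tilde A)-\tr(\Gamma A)\|_{L^q}\lesssim\eps\|A\|_F+\|A\| .
\end{equation}
The choice $A=G$ gives $\|\tr C-\E\mu\|_{L^2}\lesssim\sqrt m$. Hence $\mathcal E=\{|\mu-\tr C|\le M\sqrt p\}$ has probability at least $1-\eta$ for large $M$. Part (i) now follows from Lemma~\ref{lem_cond}(i), applied in $\mathcal H$, and \eqref{mean}.

For (ii), note that $\|C-G\|_F\lesssim\sqrt m$. So $\tr(C^2\tilde A)=\tr(GA)+O(\sqrt m)=o(\sqrt p)$. The matrix $A'=F^{1/2}\tilde AF^{1/2}$ satisfies $\|A'-A\|_F\to0$, and Lemma~\ref{lem_proj} gives $\|\Pi'A'\|_F^2\le\tr(\Pi A'^2)=o_P(1)$. Thus
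\[
\tr\{(C\tilde A)^2\}=\|(I-\Pi')A'(I-\Pi')\|_F^2\to\nu^2
\]
in probability. Apply Lemma~\ref{lem_cond}(ii) on $\mathcal E$, use \eqref{mean}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stab}]
Multiply $G'$ by $\tr(G^2)/\tr(GG')=1+O(\|G'-G\|_F/\sqrt p)$. This multiplies $\omega$ by $1+o(1)$, and increases $\|G'-G\|$ and $\|G'-G\|_F$ by at most a constant factor. We may thus assume that $\Delta=G'-G$ satisfies $\tr(G\Delta)=0$. Put $d=1+\|\Delta\|_F$, and mark with a prime the objects attached to $G'$. The variational characterization of $\mu$ and $\mu'$ gives
\begin{equation}\label{sandwich}
y^T\Delta y\le\mu'-\mu\le y'^T\Delta y',\qquad\omega(G')=\mu'-\mu-y^T\Delta y .
\end{equation}

By Proposition~\ref{prop_vec}, both quadratic forms are $O_P(\sqrt p\,d)$, and $\mu,\mu'$ are within $O_P(\sqrt p)$ of their means. Hence $|\E\mu'-\E\mu|\lesssim\sqrt p\,d$. Near the origin $|\Psi_{G'}-\Psi_G|\lesssim d/\sqrt p$, so the bi-Lipschitz property gives $|\kappa'-\kappa|+|\tau'-\tau|\lesssim d/\sqrt p$. The identity $\tau=m/\tr(G^2\Gamma)$ then improves the second bound to $|\tau'-\tau|\lesssim\eps^2d/\sqrt p$. Now
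\[
\Gamma'-\Gamma=-\Gamma'\{(\kappa'-\kappa)G+\kappa'\Delta+\tau'(G'^2-G^2)+(\tau'-\tau)G^2\}\Gamma ,
\]
and $\|\Gamma-I\|+\|\Gamma'-I\|\lesssim\eps$. So $\|\Gamma'-\Gamma+(\kappa'-\kappa)G\|_F\lesssim\eps d$. Because $\tr(G\Delta)=0$, we get $|\tr\{(\Gamma'-\Gamma)\Delta\}|\lesssim\eps d^2$. By \eqref{sandwich},
\[
0\le\omega(G')\le\zeta'(\Delta)-\zeta(\Delta)+c\eps d^2 .
\]

Along a subsequence on which $d\to\infty$, the right side is $O_P(d)+o(d^2)$, as required. Otherwise we may assume that $\|\Delta\|_F\to\nu<\infty$. Since $\tr(G'\Delta)=\|\Delta\|_F^2$, Proposition~\ref{prop_vec}(ii) applies to both $G$ and $G'$, and to every multiple of $\Delta$. The variables $\zeta_1=\zeta(\Delta)$ and $\zeta_2=\zeta'(\Delta)+c\eps d^2$ therefore have the same limit law $\mathcal N(0,2\nu^2)$, and $\zeta_1\le\zeta_2$. Then $\arctan\zeta_2-\arctan\zeta_1$ is nonnegative and its mean tends to zero. By tightness, $\zeta_2-\zeta_1\to0$ in probability.
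\end{proof}

\begin{lem}\label{lem_cond}
Let $d\to\infty$, and let $C$ be a $d\times d$ covariance matrix with spectrum in a fixed compact subset of $(0,\infty)$. Let $g$ have law $\mathcal N(0,C)$ conditioned on $|g|^2=r$, where $|r-\tr C|\le M\sqrt d$. Let $A$ be symmetric.
\begin{enumerate}[(i)]
\item For large $d$, $\|g^TAg-\tr(CA)\|_{L^q}\le c_{M,q}\|A\|_F$.
\item If $\|A\|\to0$, $\tr\{(CA)^2\}\to\nu^2<\infty$ and $\tr(C^2A)=o(\sqrt d)$, then $g^TAg-\tr(CA)\Rightarrow\mathcal N(0,2\nu^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f_C$ be the density of the squared norm under $\mathcal N(0,C)$, and put $b_C^2=2\tr C^2$. The standardized characteristic function of the squared norm tends to $e^{-t^2/2}$. Its modulus is at most $(1+ct^2/d)^{-d/4}\le(1+ct^2/4)^{-1}$. Fourier inversion gives, uniformly over matrices $C$ as in the statement,
\begin{equation}\label{llt}
\sup_r\big|b_Cf_C(r)-\phi\{(r-\tr C)/b_C\}\big|\to0,
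\end{equation}
where $\phi$ is the standard normal density. For small $\|A\|$, put $C_A=(C^{-1}-2A)^{-1}$. Integrating over the sphere gives
\[
\E e^{g^TAg}=\det(I-2CA)^{-1/2}\frac{f_{C_A}(r)}{f_C(r)}=e^{\tr(CA)+\tr\{(CA)^2\}+O(\|A\|\|A\|_F^2)}\,\frac{f_{C_A}(r)}{f_C(r)} .
\]
By \eqref{llt}, the ratio of densities is at most a constant depending on $M$. Applying this to $\pm cA/\|A\|_F$, with $c$ small, proves (i).

In (ii), $\|A\|_F$ is bounded. For fixed $t$ we have $b_{C_{tA}}/b_C\to1$ and
\[
\tr C_{tA}-\tr C=2t\tr(C^2A)+O(\|A\|_F^2)=o(\sqrt d).
\]
So the ratio of densities tends to one, and the centered moment generating function tends to $e^{t^2\nu^2}$.
\end{proof}

The mean of the projection in the last lemma was studied in \cite{DLLM}. We need its fluctuations as well.

\begin{lem}\label{lem_proj}
Let $J$ be a symmetric $p\times p$ matrix with spectrum in a fixed compact subset of $(0,\infty)$. Let $\tau>0$ be such that $\bar\Pi=\tau J(I+\tau J)^{-1}$ has trace $m$, and let $\Pi$ project onto the column space of $J^{1/2}Z$. Then $\|\bar\Pi\|\lesssim\eps^2$, and for deterministic symmetric $A$ and fixed $q\ge2$,
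\[
\|\tr\{A(\Pi-\bar\Pi)\}\|_{L^q}\lesssim\eps\|A\|_F .
\]
\end{lem}

\begin{proof}
The eigenvalues of $\bar\Pi$ are comparable and sum to $m$, which gives the first claim. By rotation invariance we take $J$ diagonal. Let $z_i^T$ be the rows of $Z$, and put $H=Z^TJZ$ and $H_i=H-J_iz_iz_i^T$. The Sherman--Morrison formula gives $\Pi_{ii}=q_i/(1+q_i)$, where $q_i=J_iz_i^TH_i^{-1}z_i$.

Since $m/p\to0$, the standard bound on the smallest singular value of a Gaussian matrix shows that $\|H_i^{-1}\|$ is $O(1/p)$ in $L^q$. As $z_i$ is independent of $H_i$,
\[
\|q_i\|_{L^q}\lesssim m/p,\qquad\|z_i^TH_i^{-1}z_i-\tr H_i^{-1}\|_{L^q}\lesssim\sqrt m/p .
\]
With $\hat\tau=\tr H^{-1}$ we also have $0\le\tr H_i^{-1}-\hat\tau\le\|H_i^{-1}\|$. Therefore
\[
\Pi_{ii}-\bar\Pi_{ii}=\frac{(\hat\tau-\tau)J_i}{(1+\hat\tau J_i)(1+\tau J_i)}+r_i,\qquad\|r_i\|_{L^q}\lesssim\sqrt m/p .
\]
The left sides sum to zero. The fractions have a common sign and are comparable in size, so each is at most a constant times $p^{-1}\sum_l|r_l|$ in absolute value. Hence $\|\Pi_{ii}-\bar\Pi_{ii}\|_{L^q}\lesssim\sqrt m/p$. The diagonal entries thus contribute at most a constant times $(\sqrt m/p)\sum_i|A_{ii}|\le\eps\|A\|_F$.

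For the other entries, multiply the rows of $Z$ by independent random signs. This preserves the law of $\Pi$ and multiplies $\Pi_{ij}$ by a product of two signs. Khintchine's inequality for chaos of order two, and $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, give
\[
\Big\|\sum_{i\ne j}A_{ij}\Pi_{ij}\Big\|_{L^q}\lesssim\Big(\sum_{i\ne j}A_{ij}^2\|\Pi_{ij}\|_{L^q}^2\Big)^{1/2}\lesssim\eps^2\|A\|_F .\qedhere
\]
\end{proof}

\end{document}
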